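# A THREE-TERM CONJUGATE GRADIENT METHOD WITH OPTIMAL COMPLEXITY UNDER ARBITRARY STEP DAMPING FOR SMOOTH CONVEX OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Three-term conjugate gradient methods can generate sufficient descent directions whatever the step sizes are. We show that acceleration can also be built into the direction. For a convex function whose gradient has a known Lipschitz constant $L$, we give a three-term sufficient descent direction with error $O((\sum_{i<k}\alpha_i)^{-2})$ for every sequence of step sizes $\alpha_i\in[0,1/L]$. We then determine, up to absolute constants, the dimension-independent complexity of minimization when the step sizes are imposed from a known interval with endpoint ratio $\Gamma$. Let $Q$ be the classical complexity for smooth convex or strongly convex functions. For sufficiently small tolerances and large condition numbers, the complexity is $\Theta(\Gamma Q)$, and our method attains it. Randomization does not help if the step size may depend on the current direction. If the step sizes are fixed in advance but undisclosed, randomization lowers the complexity to $\Theta(\sqrt\Gamma\,Q)$, where the lower bound assumes that $Q$ exceeds a constant multiple of $\log\Gamma$.

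**Key words.** convex optimization, three-term conjugate gradient method, sufficient descent condition, acceleration, lower complexity bound

**AMS subject classifications.** 90C25, 90C30, 90C60

## 1. Introduction.

This paper is concerned with the problem

$$\text{minimize } f(x),\qquad x\in\mathbf R^n,$$

where $f$ is convex and its gradient $g=\nabla f$ is Lipschitz continuous with constant $L$. We study iterations

$$x_{k+1}=x_k+\alpha_kd_k \tag{1.1}$$

in which the direction $d_k$ is formed first and the step size $\alpha_k$ is supplied afterwards. We write $g_k=g(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$, and $\|\cdot\|$ is the Euclidean norm.

The conjugate gradient direction $d_k=-g_k+\beta_kd_{k-1}$ is sensitive to the preceding step size, and much research has aimed at removing this dependence. Zhang, Zhou, and Li [22] and Cheng [5] gave modified directions that satisfy the sufficient descent condition

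$$g_k^Td_k\le-\|g_k\|^2 \tag{1.2}$$

for all step sizes. Narushima, Yabe, and Ford [13] unified such directions in the family

$$d_k=-g_k+\beta_k\Big(I-\frac{p_kg_k^T}{g_k^Tp_k}\Big)d_{k-1}, \tag{1.3}$$

where $p_k$ is any vector with $g_k^Tp_k\ne0$. Their convergence theorem, however, needs the strong Wolfe conditions and gives no rate. Steepest descent has a stronger kind of independence. If $x^*$ is a minimizer, then for *all* step sizes in $[0,1/L]$ it satisfies

$$f(x_k)-f(x^*)\le\frac{L\|x_0-x^*\|^2}{2T_k},\qquad T_k=L\sum_{i<k}\alpha_i. \tag{1.4}$$

It is irrelevant whether a step was shortened by backtracking, by a bound on its length, or by an adversary.

Faster rates have been obtained by methods that control their steps. Nesterov's method [16] has the optimal rate $O(k^{-2})$ [15, 17]. Karimi and Vavasis [10] attain this rate by switching between conjugate gradient and accelerated steps; see [6] for the worst-case behavior of classical conjugate gradient formulas. Accelerated methods with variable step sizes [12, 20] select those sizes themselves. The method of Even et al. [7] allows random waiting times, which come from a Poisson process.

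We ask whether an accelerated rate can be as independent of the step sizes as (1.2) and (1.4), and what the loss of control over the steps costs. We first give a three-term direction that satisfies (1.2) and

$$f(x_k)-f(x^*)\le\frac{9L\|x_0-x^*\|^2}{(T_k+3)(T_k+6)}$$

for all step sizes in $[0,1/L]$. It uses $L$, one gradient per iteration, and no function values.

Next, let the step sizes be imposed from a known interval with endpoint ratio $\Gamma$, and let $Q$ be the classical complexity of the problem. We obtain the following optimal numbers of steps, among all methods that observe $f$ and $g$ at the iterates.

| | $\alpha_k$ may depend on $d_k$ | $\{\alpha_k\}$ is fixed but undisclosed |
|---|---|---|
| deterministic methods | $\Theta(\Gamma Q)$ | $\Theta(\Gamma Q)$ |
| randomized methods | $\Theta(\Gamma Q)$ | $\Theta(\sqrt\Gamma\,Q)$ |

The lower bounds hold in high dimension, for small tolerances and large condition numbers. The last one also assumes $Q\ge C_0\log\Gamma$ for an absolute constant $C_0$. On quadratic functions, $O(Q)$ steps suffice for every $\Gamma$. Thus two familiar features of smooth convex optimization disappear when the steps are uncertain: quadratics are no longer the worst case, and randomization helps.

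The paper has three further technical sections. Section 2 presents the method and its rate. Section 3 defines the complexity model and gives the randomized variant. Section 4 proves the lower bounds.

## 2. Three-term conjugate gradient method and its rate of convergence.

We define the direction in section 2.1 and analyze it in section 2.2. Throughout the paper, $\tau_k=L\alpha_k$.

### 2.1. Three-term conjugate gradient method.

Set $d_0=-g_0$ and $t_0=2$. After a step (1.1) with any $\tau_k\in[0,1]$, define $a_k$ and $t_{k+1}\ge t_k$ by

$$a_k=\frac{\tau_kt_k(t_k-1)}{t_k-\tau_k},\qquad t_{k+1}(t_{k+1}-1)=t_k(t_k-1)+a_k, \tag{2.1}$$

and put

$$r_k=\frac{(t_k-\tau_k)d_k-(t_k-1)y_k+(t_k-a_k)g_{k+1}}{t_{k+1}}, \tag{2.2}$$

$$d_{k+1}=-g_{k+1}+r_k-\frac{\max\{g_{k+1}^Tr_k,\,0\}}{\|g_{k+1}\|^2}\,g_{k+1}. \tag{2.3}$$

The method stops if a gradient vanishes.

The direction (2.3) is a combination of $g_{k+1}$, $d_k$ and $y_k$, and it always satisfies (1.2). Its last term applies the projection in (1.3) with $p_k=g_k$ whenever $r_k$ points uphill. We use the name conjugate gradient for this form of direction, and we do not claim finite termination on quadratics.

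If $\tau_k=1$ and the projection is inactive, then $a_k=t_k$ and

$$d_{k+1}=-g_{k+1}+\frac{t_k-1}{t_{k+1}}(d_k-y_k).$$

This is Nesterov's method written in terms of its extrapolated points. If $\tau_k=0$, then $d_{k+1}=d_k$.

The analysis uses Nesterov's potential function, and the gradient difference is treated as in Hessian-driven schemes [4]. The essential point is that the weight $a_k$ is chosen after the step is known. Carmon et al. [3] also adjust a weight after an oracle response, but they then relocate the iterate, which is not possible here.

### 2.2. Convergence analysis.

We make the following assumption.

*Assumption 2.1.* The function $f$ is convex on $\mathbf R^n$, has a minimizer $x^*$, and satisfies $\|g(u)-g(v)\|\le L\|u-v\|$ for all $u,v$.

We write $f^*=f(x^*)$. Assumption 2.1 implies [17, Theorem 2.1.5]

$$g(u)^T(u-v)\ge f(u)-f(v)+\frac1{2L}\|g(u)-g(v)\|^2. \tag{2.4}$$

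Define

$$A_k=t_k(t_k-1),\qquad z_k=x_k-\frac{g_k}L,\qquad v_k=z_k+\frac{t_k}{L}(d_k+g_k),$$

$$\Phi_k=A_k(f(x_k)-f^*)+\frac L2\|v_k-x^*\|^2 .$$

LEMMA 2.1. *Under Assumption 2.1, the method (2.1)–(2.3) satisfies $\Phi_{k+1}\le\Phi_k$ for every $\tau_k\in[0,1]$.*

*Proof.* The definitions give

$$L(v_k-x_{k+1})=(t_k-\tau_k)d_k+(t_k-1)g_k. \tag{2.5}$$

Let $\widehat v=v_k-a_kg_{k+1}/L$. By (2.2) and (2.5), $L(\widehat v-z_{k+1})=t_{k+1}r_k$. Hence (2.3) says that $v_{k+1}$ is the projection of $\widehat v$ onto the half-space

$$\{v\mid g_{k+1}^T(v-z_{k+1})\le0\}.$$

Adding (2.4) for the pairs $(x_{k+1},x^*)$ and $(x^*,x_{k+1})$ shows that this half-space contains $x^*$. Therefore

$$\frac L2\|v_{k+1}-x^*\|^2\le\frac L2\|v_k-x^*\|^2-a_kg_{k+1}^T(v_k-x^*)+\frac{a_k^2}{2L}\|g_{k+1}\|^2. \tag{2.6}$$

Put $c_k=a_k(t_k-1)$. Since $\tau_k\le1$, we have $0\le a_k\le t_k$ and $0\le c_k\le A_k$. From (2.1) and (2.5),

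$$a_k(v_k-x^*)=A_ks_k+\frac{c_k}Lg_k+a_k(x_{k+1}-x^*).$$

We substitute this into (2.6) and apply (2.4) to $g_{k+1}^Ts_k$ and to $g_{k+1}^T(x_{k+1}-x^*)$. Since $A_{k+1}=A_k+a_k$, we obtain

$$\begin{aligned}2L(\Phi_{k+1}-\Phi_k)&\le-A_k\|y_k\|^2-2c_kg_{k+1}^Tg_k+(a_k^2-a_k)\|g_{k+1}\|^2\\&\le-c_k\|g_k\|^2+(a_k^2-a_k-c_k)\|g_{k+1}\|^2,\end{aligned}$$

where the second line uses $A_k\ge c_k$. Finally, $a_k^2-a_k-c_k=a_k(a_k-t_k)\le0$. □

THEOREM 2.2. *Under Assumption 2.1, for arbitrary step sizes $\alpha_k\in[0,1/L]$, the method (2.1)–(2.3) satisfies*

$$f(x_k)-f^*\le\frac{9L\|x_0-x^*\|^2}{(T_k+3)(T_k+6)}\qquad\text{for all }k. \tag{2.7}$$

*Proof.* Since $v_0=z_0$, inequality (2.4) gives

$$\frac L2\|v_0-x^*\|^2\le\frac L2\|x_0-x^*\|^2-(f(x_0)-f^*).$$

Using $A_0=2$ and $f(x_0)-f^*\le\frac L2\|x_0-x^*\|^2$, we get $\Phi_0\le L\|x_0-x^*\|^2$. Since $t_k\ge2$,

$$a_k\ge\tau_k(t_k-1)\Big(1+\frac{\tau_k}{t_k}\Big)\ge\frac{\tau_k(2t_k-1)}3+\frac{\tau_k^2}9 .$$

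By (2.1), this means $t_{k+1}\ge t_k+\tau_k/3$. Thus $A_k\ge(2+T_k/3)(1+T_k/3)$, and Lemma 2.1 gives (2.7). □

COROLLARY 2.3. *If, in addition, $f$ is $\mu$-strongly convex and $\kappa=L/\mu$, then $\|x_k-x^*\|\le\frac12\|x_0-x^*\|$ whenever $T_k\ge9\sqrt\kappa$.*

*Proof.* By (2.7), $\frac\mu2\|x_k-x^*\|^2\le f(x_k)-f^*\le\frac\mu9\|x_0-x^*\|^2$. □

## 3. Three-term method with randomly scaled directions.

Now let the step sizes be imposed from a known positive interval with endpoint ratio $\Gamma\ge1$. Since a method can rescale its directions, we may assume that

$$1/\Gamma\le\tau_k\le1 .$$

A *method* chooses any vector $d_k$ as a measurable function of the past step sizes, the data $(x_i,f(x_i),g_i)_{i\le k}$ and, if it is randomized, a random seed. After $N$ steps it outputs a point $\widehat x$ chosen in the same way. The output need not be an iterate, and memory is unrestricted.

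A step rule is *reactive* if $\tau_k$ may depend on $f$, on the past and on $d_k$, as in a line search. It is *prescribed* if the whole sequence is fixed beforehand. In either case, the method learns $\tau_k$ only after it has chosen $d_k$.

For $0<\varepsilon\le1/2$, we consider two tasks under Assumption 2.1, with all parameters known.

* **(C)** Given $\|x_0-x^*\|\le R$, find $\widehat x$ with $f(\widehat x)-f^*\le\varepsilon LR^2$. Here $Q=\varepsilon^{-1/2}$.
* **(S)** Given that $f$ is $(L/\kappa)$-strongly convex, find $\widehat x$ with $\|\widehat x-x^*\|\le\varepsilon\|x_0-x^*\|$. Here $Q=\sqrt\kappa\log(1/\varepsilon)$.

The *complexity* is the least $N$ such that, in every dimension, some method succeeds within $N$ steps with probability at least $1/2$, for every admissible $f$ and every step rule of the given kind.

Against prescribed steps we use the arcsine law on $[a,b]\subset(0,\infty)$, whose density is $1/(\pi\sqrt{(\chi-a)(b-\chi)})$. Its logarithmic potential is classical [19]. We have $\mathbf E\log|\chi-\tau|=\log\frac{b-a}4$ for $\tau\in[a,b]$, and $\mathbf E\log\chi=\log\frac{(\sqrt a+\sqrt b)^2}4$. Hence

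$$\mathbf E\log\Big|1-\frac\tau\chi\Big|=-\log\frac{\sqrt b+\sqrt a}{\sqrt b-\sqrt a}\qquad\text{for all }\tau\in[a,b]. \tag{3.1}$$

Kalousek [9] and Altschuler and Parrilo [1] used this law against unknown curvature. We use it against unknown step sizes.

*Procedure A.* Given the current point $x$ and a vector $d$, set $\zeta=2/3$. While $|\zeta|>1/3$, do the following. Draw a new $\chi$ from the arcsine law on $[1/(2\Gamma),2]$, take a step (1.1) with the direction $(\zeta/\chi)d$, and replace $\zeta$ by $\zeta(1-\tau/\chi)$, where $\tau/L$ is the imposed step size.

The current point always equals $x+(2/3-\zeta)d/L$. The procedure therefore ends at $x+\tau'd/L$ for a known $\tau'\in[1/3,1]$.

LEMMA 3.1. *For prescribed step sizes, Procedure A takes at most $3\sqrt\Gamma$ steps in expectation.*

*Proof.* Let

$$V(\zeta)=3\int_{-1/6}^{1/6}\log|\zeta-\lambda|\,d\lambda .$$

Then $V(\zeta)\ge V(0)=-1-\log6$ for all $\zeta$, and $V(2/3)\le\log(2/3)$ by concavity of the logarithm.

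If $|\zeta|>1/3$ and $|\lambda|\le1/6$, then

$$\zeta\Big(1-\frac\tau\chi\Big)-\lambda=(\zeta-\lambda)\Big(1-\frac{\tau_\lambda}\chi\Big),\qquad\tau_\lambda=\frac{\tau\zeta}{\zeta-\lambda}\in\Big[\frac1{2\Gamma},2\Big].$$

By (3.1) and Fubini's theorem, each step lowers $V$ in conditional expectation by

$$\log\frac{2\sqrt\Gamma+1}{2\sqrt\Gamma-1}\ge\frac1{\sqrt\Gamma}.$$

If $M$ is the number of steps, it follows that $\mathbf E\min\{M,j\}\le(1+\log4)\sqrt\Gamma$ for every $j$. Letting $j\to\infty$ proves the lemma. □

THEOREM 3.2. *For both tasks, a deterministic method succeeds within $O(\Gamma Q)$ steps under every reactive rule. Under every prescribed rule, a randomized method succeeds within $O(\sqrt\Gamma\,Q)$ steps in expectation, and hence within $O(\sqrt\Gamma\,Q)$ steps with probability at least $1/2$.*

*Proof.* We have $T_k\ge k/\Gamma$. By Theorem 2.2, the method (2.1)–(2.3) solves (C) in $\lceil3\Gamma Q\rceil$ steps. For (S), we restart it every $\lceil9\Gamma\sqrt\kappa\rceil$ steps. By Corollary 2.3, $\lceil\log_2(1/\varepsilon)\rceil$ cycles suffice.

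For the second claim, we carry out each iteration by Procedure A and use $\tau'$ in place of $\tau_k$ in (2.1)–(2.2). The first claim, with $\Gamma=3$, shows that $O(Q)$ calls suffice. Lemma 3.1 applies to each call conditionally on the past, and Markov's inequality gives the last statement. □

Procedure A only locates the step within a factor of three. This is enough because Theorem 2.2 holds for arbitrary damping. The intermediate directions need not be descent directions, and the intermediate points may be far from $x^*$.

## 4. Lower complexity bounds.

The classical quadratic examples cannot show that Theorem 3.2 is sharp. On a quadratic, $N$ steepest descent steps of any positive sizes span the $N$th Krylov space. The observed data determine $f$ on the affine hull of the iterates, so a method can output the $N$th linear conjugate gradient iterate. (See [14] for a short recurrence without line searches.)

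We instead build a function that discloses its next coordinate only when the last two known coordinates lie in a certain triangle. Passing through these triangles forces the method to control a scalar quantity through the uncertain step sizes. We use chains and random rotations as in [2, 17, 21], and local smoothing of a maximum in the spirit of [8]. The resulting scalar problem is the one behind the control capacity of Ranade and Sahai [18].

### 4.1. Construction of the objective function.

For $\delta>0$ and a finite list $\ell=(\ell_i)$, define

$$S_\delta(\ell)=\max\Big\{\pi^T\ell-\tfrac12\|\pi\|^2\ \Big|\ \pi\ge0,\ \textstyle\sum_i\pi_i=\delta\Big\}.$$

This function is convex and nondecreasing in each entry. Its gradient is the maximizer $\pi$, which is the projection of $\ell$ onto a simplex and is therefore $1$-Lipschitz in $\ell$.

We call $\ell_i$ *idle* if $\ell_i<\max_l\ell_l-\delta$. If $\pi_i>0$, optimality gives $\ell_i-\pi_i\ge\ell_l-\pi_l$ for all $l$, so $\ell_i$ is not idle. Consequently, deleting idle entries does not change $S_\delta$ near $\ell$. Deleting entries never increases $S_\delta$.

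Fix $N$ and $\kappa\ge1600^2$, and set

$$L=2500,\quad\rho=1-\frac{200}{\sqrt\kappa}\ge\frac78,\quad\mu=\frac L\kappa=\frac{(1-\rho)^2}{16},\quad\delta_j=\frac{(1-\rho)\rho^j}{16},\quad m=2N+2.$$

Let $e_{m+2}=0$ and $4e_i=\mu\rho^i+3e_{i+1}$ for $i=m+1,\dots,2$. By induction, $0<e_i\le\mu\rho^i$. Put $\nu_j=\sum_{i=j+1}^{m+1}e_i$, so that $\nu_{m+1}=\nu_{m+2}=0$. Then $0\le\nu_j\le\delta_j$ and

$$\mu\rho^i-4\nu_{i-1}+7\nu_i-3\nu_{i+1}=0\qquad(2\le i\le m+1). \tag{4.1}$$

Define $\sigma=\mu\rho+7\nu_1-3\nu_2\in(0,1/10)$ and

$$b_j=7\rho^j-3\rho^{j-1}-4\rho^{j+1}+\delta_j-2\nu_j .$$

The first three terms sum to $\rho^{j-1}(1-\rho)(4\rho-3)\ge8\delta_j$. Hence $b_j\ge7\delta_j$.

Let $U=(u_1,\dots,u_{m+1})$ be an orthonormal system in $\mathbf R^n$. Write $\xi_j=u_j^Tx$ for $j\geq 1$, and put $\xi_0=1$. For $1\le j\le m$, *block* $j$ consists of five affine functions of $(p,q,w)=(\xi_{j-1},\xi_j,\xi_{j+1})$:

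$$\begin{gathered}\ell_0=0,\qquad\ell_1=-15p-2\delta_j,\qquad\ell_2=15(q-p)-4\delta_j,\\ \ell_3=8q-3p-6,\qquad\ell_4=7q-3p-4w-b_j.\end{gathered}$$

Only $\ell_4$ involves the next coordinate $w$, and the other entries serve to hide it. Denoting block $j$ by $\ell^{(j)}(x)$, we define

$$G(x)=\sum_{j=1}^mS_{\delta_j}(\ell^{(j)}(x))-\sigma\xi_1,\qquad H(x)=3\sqrt{1+\|x\|^2}-K,$$

$$f(x)=\frac\mu2\|x\|^2+S_1(G(x),H(x)),\qquad x^*=\sum_{j=1}^{m+1}\rho^ju_j,\qquad x_0=0. \tag{4.2}$$

The constant $K$ is chosen so that $H(x^*)=G(x^*)-2$. It does not depend on $U$ or $n$.

LEMMA 4.1. *The function (4.2) is $\mu$-strongly convex, has an $L$-Lipschitz gradient, and is minimized at $x^*$. There is $D\ge2\|x^*\|$, independent of $U$ and $n$, such that the entry $G(x)$ is idle in (4.2) whenever $\|x\|>D$.*

*Proof.* The functions $G$ and $H$ are convex, and $S_1$ is convex and nondecreasing. This gives the strong convexity.

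The squared coefficients of $(p,q,w)$ in one block sum to $822$, and each coordinate occurs in at most three blocks. Thus $\nabla G$ is $2466$-Lipschitz. Also,

$$\|\nabla G\|\le15\sqrt2\sum_j\delta_j+\sigma\le2 .$$

The gradient of $H$ is $3$-Lipschitz and has norm at most $3$. Hence $\nabla f$ is Lipschitz with constant $\mu+2466+2^2+3^2\le L$.

At $x^*$, the entry $H$ is idle. In block $j$, the entries $\ell_1,\ell_2,\ell_3$ are less than $-\delta_j$ and so are idle, while $\ell_4=2\nu_j-\delta_j$. The maximizer therefore has $\pi_4=\nu_j$ and $\pi_0=\delta_j-\nu_j$. Now (4.1) and the definition of $\sigma$ give $\nabla f(x^*)=0$.

The last assertion follows from $G(x)\le G(0)+2\|x\|$ and $H(x)\ge3\|x\|-K$. □

For $1\le j<m$, let $f^{[j]}$ be obtained from $f$ by deleting $\ell_4$ from block $j$, deleting $\ell_2,\ell_3,\ell_4$ from block $j+1$, and keeping only $\ell_0$ in all later blocks. Then $f^{[j]}$ depends on $U$ only through $u_1,\dots,u_j$. By Lemma 4.1, $f^{[j]}=f$ on $\{\|x\|>D\}$.

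Set $\eta=\delta_m/30$ and

$$\Omega_j=\{x\mid7\xi_j-3\xi_{j-1}\ge5\delta_j,\ \ 3\xi_{j-1}\ge2\xi_j,\ \ \xi_j\le6\},\qquad\psi_j(x)=\xi_{j-1}-\tfrac32\xi_j .$$

LEMMA 4.2. *Let $1\le j<m$, and suppose that $|\xi_i|\le\eta$ for all $i>j$.*

(i) *If $x\notin\Omega_j$, then $f=f^{[j]}$ near $x$.*

(ii) *If $x\in\Omega_j$, then $x\notin\Omega_{j+1}$ and $\frac98|\psi_j(x)|\le|\psi_{j+1}(x)|\le7$.*

*Proof.* (i) In a block $i\ge j+2$, we have $|p|,|q|,|w|\le\delta_i/30$. Hence $\ell_1,\dots,\ell_4<-\delta_i$, and these entries are idle.

In block $j+1$, with $\delta=\delta_{j+1}$, we have $|q|,|w|\le\delta/30$. Thus $\ell_2\le\ell_1-\frac32\delta$. Moreover,

$$\max\{\ell_3,\ell_4\}\le-3p-6\delta,\qquad\max\{\ell_0,\ell_1\}\ge\tfrac15\ell_1=-3p-\tfrac25\delta .$$

So $\ell_2,\ell_3,\ell_4$ are idle.

In block $j$, suppose that $\ell_4$ is not idle. Since $b_j\ge7\delta_j$ and $|w|\le\delta_j/30$, we get $7q-3p\ge\ell_i+5\delta_j$ for every $i$. The cases $i=0,2,3$ imply the three inequalities defining $\Omega_j$, which is a contradiction. Thus every deleted entry is idle.

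(ii) On $\Omega_j$ we have $\delta_j\le\xi_j\le6$ and $\frac23\xi_j\le\xi_{j-1}\le\frac73\xi_j$. Hence $|\psi_j(x)|\le\frac56\xi_j$. Since $|\xi_{j+1}|\le\xi_j/30$,

$$0.95\,\xi_j\le\psi_{j+1}(x)\le1.05\,\xi_j,$$

which gives both estimates. Finally, $\xi_{j+1}\le\eta<\delta_{j+1}$ excludes $x\in\Omega_{j+1}$. □

### 4.2. Complexity analysis.

Given a run of any method, set $J_0=1$ and

$$J_{k+1}=\begin{cases}J_k+1&\text{if }\|x_{k+1}\|\le D\text{ and }x_{k+1}\in\Omega_{J_k},\\J_k&\text{otherwise.}\end{cases}$$

If $\psi_{J_k}(x_k)\ne0$, define $\omega_k$ by the identity

$$\psi_{J_k}(x_k+\tau d_k/L)=(1-\tau\omega_k)\,\psi_{J_k}(x_k)\qquad\text{for all }\tau, \tag{4.3}$$

and otherwise put $\omega_k=0$. Note that $\omega_k$ is determined before $\tau_k$. Let

$$Z=\max_{0\le k\le N}\Big(-\sum_{i<k}\log|1-\tau_i\omega_i|\Big)\in[0,\infty].$$

LEMMA 4.3. *Let $U$ be uniformly distributed. Suppose that each $\tau_k$ is a function of $\omega_k$ and of random variables independent of $U$ and of the seed. If $n$ is sufficiently large, depending only on $N$ and $\kappa$, then for any method, with probability at least $9/10$,*

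$$\|\widehat x-x^*\|\ge\tfrac13e^{-400J_N/\sqrt\kappa}\,\|x^*\|\qquad\text{and}\qquad J_N\le\min\{N+1,\ 18+9Z\}. \tag{4.4}$$

*Proof.* Consider an auxiliary run in which the method receives, at $x_k$, the value and gradient of $f^{[J_k]}$. In this run, the event $\{J_k=j\}$ depends on $U$ only through $u_1,\dots,u_j$. On that event, the same is true of the next point $x$, by which we mean $x_{k+1}$ if $k<N$ and $\widehat x$ if $k=N$.

Given $u_1,\dots,u_j$, each $u_i$ with $i>j$ is uniform on the unit sphere of their orthogonal complement. The conditional mean of $(u_i^Tx)^2$ is therefore at most $\|x\|^2/(n-m)$. Let $\mathcal E$ be the event that, for every $k\le N$, the next point satisfies either $\|x\|>D$ or $|u_i^Tx|\le\eta$ for all $i>J_k$. Chebyshev's inequality gives

$$1-\mathbf P(\mathcal E)\le\frac{(N+1)(m+1)D^2}{(n-m)\eta^2}\le\frac1{10}$$

for large $n$.

On $\mathcal E$, Lemma 4.2 and the identity $f^{[j]}=f$ on $\{\|x\|>D\}$ show that $f^{[J_k]}=f$ near $x_k$ for every $k$. By induction, the auxiliary run then coincides with the true run. We now work on $\mathcal E$.

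Put $J=J_N\le N+1$. If $\|\widehat x\|>D$, then $\|\widehat x-x^*\|\ge\|x^*\|$. Otherwise, since $\eta\le\rho^{m+1}/2$ and $J\le(m+1)/2$,

$$\|\widehat x-x^*\|^2\ge\frac14\sum_{i=J+1}^{m+1}\rho^{2i}\ge\frac18\rho^{2J}\|x^*\|^2 .$$

As $\rho\ge e^{-400/\sqrt\kappa}$, the first inequality in (4.4) follows.

For the second inequality, we may assume $Z<\infty$ and $J>1$. We have $\psi_1(x_0)=1$. By (4.3), Lemma 4.2(ii) and induction,

$$|\psi_{J_k}(x_k)|\ge\Big(\frac98\Big)^{J_k-1}\prod_{i<k}|1-\tau_i\omega_i|\ge\Big(\frac98\Big)^{J_k-1}e^{-Z}.$$

At the first $k$ with $J_k=J$, the left side is at most $7$. Hence

$$J\le1+\frac{\log7+Z}{\log(9/8)}\le18+9Z.\qquad\square$$

It remains to find step rules that keep $Z$ small.

LEMMA 4.4. *Let $\Gamma\ge8$.*

(i) *There is a choice of $\tau_k\in\{1/\Gamma,1\}$, depending only on $\omega_k$, for which $Z\le3N/\Gamma$.*

(ii) *There is a law on $[1/\Gamma,1]$ such that, if the $\tau_k$ are drawn independently from it, then $Z\le C_1N/\sqrt\Gamma+2\log\Gamma$ with probability at least $1-e^{-2}$. Here $C_1$ is an absolute constant.*

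*Proof.* (i) We have $\Gamma(1-\omega/\Gamma)-(1-\omega)=\Gamma-1$. So one of the two choices gives $|1-\tau\omega|\ge(\Gamma-1)/(\Gamma+1)$. Thus $Z\le2N/(\Gamma-1)\le3N/\Gamma$.

(ii) Put $\theta=1/\log\Gamma<1/2$ and $h=1/(\Gamma-1)$, and define

$$P(z)=\int_0^1\frac{(\lambda(1-\lambda))^{(\theta-1)/2}}{|\lambda-z|^\theta}\,d\lambda .$$

The formula for the Riesz equilibrium measure of an interval [11, Chapter II] states that $P(z)=\pi/\cos(\pi\theta/2)$ for $0\le z\le1$. Since $P$ decreases away from this interval, $P(z)\le P(0)$ for all real $z$.

Draw $\lambda\in[0,1]$ with density

$$\frac{(\lambda(1-\lambda))^{(\theta-1)/2}(\lambda+h)^{-\theta}}{P(-h)},$$

and set $\tau=h/(\lambda+h)\in[1/\Gamma,1]$. For every real $\omega$,

$$\mathbf E|1-\tau\omega|^{-\theta}=\frac{P(h\omega-h)}{P(-h)}\le\frac{P(0)}{P(-h)}. \tag{4.5}$$

Using $1-(1+h/\lambda)^{-\theta}\le\theta\log(1+h/\lambda)$, we obtain

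$$P(0)-P(-h)\le\theta\int_0^1\lambda^{-(1+\theta)/2}(1-\lambda)^{-1/2}\log(1+h/\lambda)\,d\lambda .$$

The integral over $[1/2,1]$ is $O(h)$. The integral over $[0,1/2]$ is at most

$$\sqrt2\,h^{(1-\theta)/2}\int_0^\infty z^{-(1+\theta)/2}\log(1+1/z)\,dz,$$

and the last integral is bounded uniformly for $0<\theta\le1/2$. Also $h^{(1-\theta)/2}\le2/\sqrt\Gamma$ and $P(-h)\ge1$. Therefore (4.5) is at most $\exp(C_1\theta/\sqrt\Gamma)$ for an absolute constant $C_1$.

Since $\tau_k$ is independent of $\omega_k$ and of the past,

$$e^{-C_1\theta k/\sqrt\Gamma}\prod_{i<k}|1-\tau_i\omega_i|^{-\theta}$$

is a nonnegative supermartingale starting at $1$. By the maximal inequality, it ever exceeds $e^2$ with probability at most $e^{-2}$. Taking logarithms proves (ii). □

We can now determine the complexity.

THEOREM 4.5. *There are absolute constants $\varepsilon_0,C_0>0$ with the following property. Let $\Gamma\ge1$ and $0<\varepsilon\le\varepsilon_0$. Consider task (C), or task (S) with $\kappa\ge1600^2$.*

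(i) *Under reactive rules, the complexity is $\Theta(\Gamma Q)$ for both deterministic and randomized methods.*

(ii) *Under prescribed rules, the complexity of deterministic methods is $\Theta(\Gamma Q)$.*

(iii) *Under prescribed rules, the complexity of randomized methods is $\Theta(\sqrt\Gamma\,Q)$, provided that $Q\ge C_0\log\Gamma$.*

*The constants implied by $\Theta$ are absolute.*

*Proof.* The upper bounds are Theorem 3.2. For the lower bounds we use (4.2). Rescaling $x$ and $f$ gives any desired values of $L$ and $R=\|x^*\|$ without changing $\kappa$ or $\Gamma$.

Suppose that (4.4) holds and that the method succeeds. In task (S), this gives $3\varepsilon\ge e^{-400J_N/\sqrt\kappa}$, so $J_N\ge Q/800$ when $\varepsilon\le1/9$. In task (C), we take $\kappa=1/(200\varepsilon)$, which is at least $1600^2$ for small $\varepsilon_0$. Strong convexity gives $18\varepsilon\kappa\ge e^{-800J_N/\sqrt\kappa}$, so $J_N\ge\sqrt\kappa/400$. In both tasks, therefore,

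$$Q/6000\le\min\{N+1,\ 18+9Z\}. \tag{4.6}$$

By decreasing $\varepsilon_0$, we may assume that $Q$ exceeds any given absolute constant.

If $\Gamma<8$, take $\tau_k=1$. Then (4.6) requires $N\ge Q/12000$, which proves all three lower bounds. From now on, let $\Gamma\ge8$.

Under the rule of Lemma 4.4(i), inequality (4.6) fails if $N\le c\,\Gamma Q$ for a small absolute constant $c$. By Lemma 4.3, the method then fails with probability at least $9/10$. By averaging, this is also true for some fixed $U$, which proves (i).

If the method is deterministic, this $U$ and this rule produce a single sequence of step sizes. Prescribing that sequence reproduces the failing run, which proves (ii).

Finally, draw the steps as in Lemma 4.4(ii). Let $N\le c\sqrt\Gamma\,Q$ and $Q\ge C_0\log\Gamma$, with $c$ small and $C_0$ large. The bound on $Z$ then contradicts (4.6). So the method fails with probability at least $9/10-e^{-2}>1/2$. Averaging gives a fixed $U$ and a fixed sequence of step sizes with the same property, which proves (iii). □

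## 5. Conclusion.

For smooth convex functions with known $L$, a three-term direction can carry both the sufficient descent condition and an accelerated rate under every choice of step sizes in $[0,1/L]$. Under the conditions of Theorem 4.5, an uncertainty ratio $\Gamma$ in the step size multiplies the classical complexity by $\Theta(\Gamma)$, and the proposed method attains this bound with a fixed number of stored vectors. When the steps are prescribed, random scaling of the same direction lowers the factor to $\Theta(\sqrt\Gamma)$, which is again optimal.

The results are theoretical, and we have not tested the method numerically. They do not cover nonconvex functions or unknown $L$, and they do not bound $T_k$ from below for a particular line search.
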